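# TWO CHAINS REACH THE AVERAGE ON EVERY SHELL IN QUADRATIC 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a quadratic function of $n$ binary variables, we seek for every $r$ a solution with $r$ ones whose value is at least the average over all such solutions. We ask how nearly nested this series of solutions can be made. One increasing chain is not always enough. We prove that two chains, one following the other, suffice for arbitrary real coefficients, and we find them in $O(n^2)$ operations. We also show, nonconstructively, that some series (possibly made of more than two chains) resets a variable from 1 to 0 only $O(\sqrt n)$ times in total. Both orders are best possible.

**Key words:** quadratic 0-1 programming, shell averages, nested solutions, worst-case bounds, graph cuts.

**1. Introduction.** We consider the maximization of

$$f(x)=\sum_{i<j}q_{ij}x_ix_j+\sum_i c_ix_i,\qquad x\in\{0,1\}^n, \tag{1}$$

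where $n\geqslant2$ and the coefficients are arbitrary real numbers. We put $q_{ji}=q_{ij}$ and identify $x$ with its support $X\subseteq N=\{1,\dots,n\}$. The sets of size $r$ form the $r$-th *shell* of the hypercube, and $F_r$ denotes the average of $f$ on this shell. Call $X$ *good* if $f(X)\geqslant F_{|X|}$.

The heuristic $A2$ of Palubeckis (1992) finds a good set on every shell. The benchmark is a natural one: unless $P=NP$, no polynomial-time algorithm can exceed $\max_rF_r$ whenever this is possible (Palubeckis, 1990). The selection rule of $A2$ depends on $r$, so the heuristic starts afresh on each shell. It spends $O(n^2)$ time per shell and $O(n^3)$ in all, and it guarantees no relation between successive solutions. Yet if $r$ is a budget that grows over time, one would like to keep what has already been chosen. How much of this restarting is necessary?

Two special cases are classical. If $f$ is linear, sorting the $c_i$ gives nested good sets. If $f$ has no linear part, they are obtained by repeatedly deleting a vertex of least weighted degree, the procedure studied by Asahiro, Iwama, Tamaki and Tokuyama (2000). When both parts are present, nested good sets need not exist.

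The other related results that we know of concern a single solution or a restricted objective. Charikar and Wirth (2004) approximate the advantage over the average of the whole cube within a factor $O(\log n)$. Chen and Zhou (2015) give a fixed-parameter algorithm for exceeding the average on one shell, with $r/n$ bounded away from 0 and 1. Bernstein, Disser and Groß (2017) obtain nested solutions within a constant factor of the optimum for a class of monotone subadditive functions. The function (1) is in general neither monotone nor subadditive. To our knowledge, the question above has not been studied.

In Section 2, we introduce two measures of the departure from nestedness and bound them from below. In Section 3, we show that one restart always suffices, and we reduce the time for all shells together from $O(n^3)$ to $O(n^2)$. It follows that the vertices of any weighted graph can be ordered so that each of the first $\lfloor n/2\rfloor$ cuts has at least the average weight for its size. In Section 4, we prove that the number of deletions needed in the worst case is $\Theta(\sqrt n)$.

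**2. Measuring the nestedness of a series.** With $B=\sum_{i<j}q_{ij}$ and $D=\sum_ic_i$, we have

$$F_r=\frac rn\,D+\frac{r(r-1)}{n(n-1)}\,B .$$

Hence $g(X)=f(X)-F_{|X|}$ is again of the form (1). It is obtained by subtracting from the $c_i$ their mean and from the $q_{ij}$ their mean. Call a polynomial of degree at most two *centred* if all its shell averages vanish. Equivalently, after the reduction $x_i^2=x_i$, it has the form (1) with $B=D=0$. From now on we work with the centred function $g$, and $c_i,q_{ij}$ denote its coefficients. A set $X$ is good exactly when $g(X)\geqslant0$. Note that $g(N\setminus X)$ is also a centred function of $X$.

A *series* is a sequence of good sets $X_0,\dots,X_n$ with $|X_r|=r$. It has a *break* at $r$ if $X_r\not\subseteq X_{r+1}$. Its number of *deletions* is

$$d=\sum_{r=0}^{n-1}|X_r\setminus X_{r+1}|.$$

Following the series takes $n+2d$ changes of single variables. Let $d_n$ be the least integer such that every instance with $n$ variables has a series with at most $d_n$ deletions. A *chain* is a family of nested sets, and the shells $1,\dots,n-1$ are called *inner*.

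PROPOSITION 1. (i) For every $n\geqslant3$, there is an instance in which no chain contains good sets from more than $\lfloor n/2\rfloor$ inner shells. In particular, every series for it has a break.

(ii) For every $n\geqslant2$, there is an instance in which every series makes at least $(\lfloor\sqrt n\rfloor-1)/2$ deletions in a single step.

*Proof.* (i) Let $|x|=\sum_ix_i$ and $t=\lfloor n/2\rfloor+1/2$. Take

$$g(x)=(x_1-|x|/n)(t-|x|).$$

The first factor averages to zero on each shell, so $g$ is centred. A set with $0<|X|<t$ is good if and only if $1\in X$. A set with $t<|X|<n$ is good if and only if $1\notin X$. Thus a chain cannot contain good inner sets on both sides of $t$, and each side has at most $\lfloor n/2\rfloor$ inner shells.

(ii) Let $m=\lfloor\sqrt n\rfloor$. Choose $\sigma_1,\dots,\sigma_{m^2}\in\{-1,1\}$ with sum $m$, and let the other $\sigma_i$ be zero. Put $\sigma(x)=\sum_i\sigma_ix_i$ and

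$$g(x)=\sigma(x)\,(\sigma(x)-m).$$

Then $D=\sum\sigma_i^2-m\sum\sigma_i=0$ and $B=(\sum\sigma_i)^2-\sum\sigma_i^2=0$. A set is good if and only if $\sigma(X)\leqslant0$ or $\sigma(X)\geqslant m$. Since $\sigma(X_0)=0$ and $\sigma(X_n)=m$, some step of the series increases $\sigma$ by at least $m$. This step changes $2|X_r\setminus X_{r+1}|+1\geqslant m$ variables. ∎

**3. A heuristic with one break.** We grow a set from $\varnothing$ while shrinking another from $N$, as in the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz (2015) for submodular functions. The moves are guided by conditional averages, as in $A2$. The difficulty is that three inequalities have to be preserved at once, whereas the usual averaging argument preserves one.

For $S\subseteq T\subseteq N$, the *face* $[S,T]$ consists of all $X$ with $S\subseteq X\subseteq T$. Write $a=|S|$, $b=|T|$ and $J=T\setminus S$, and call $m=b-a$ the dimension. For integers $a\leqslant r\leqslant b$, let $\varphi_{S,T}(r)$ be the average of $g$ over the sets of size $r$ in the face. We call this function the *profile* of the face. For $m\geqslant2$,

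$$\varphi_{S,T}(r)=\frac{(b-r)g(S)+(r-a)g(T)}{m}-\frac{(r-a)(b-r)}{m(m-1)}\,q(J), \tag{2}$$

where $q(J)$ is the sum of $q_{ij}$ over the pairs in $J$. Indeed, both sides are polynomials in $r$ of degree at most two, with the same coefficient of $r^2$ and the same values at $a$ and $b$.

Such a polynomial cannot rise, fall and rise again. Therefore no profile $\varphi$ satisfies

$$\varphi(r_1)<0,\quad\varphi(r_2)\geqslant0,\quad\varphi(r_3)<0,\quad\varphi(r_4)\geqslant0\qquad\text{with } r_1\leqslant r_2\leqslant r_3\leqslant r_4. \tag{3}$$

A face is *admissible* if both $S$ and $T$ are good. Its *facets* are the faces $[S+j,T]$ and $[S,T-j]$ for $j\in J$, where $\pm j$ denotes adding or removing the element $j$.

*Lemma 1.* Let $[S,T]$ be admissible, let $a<k<b$, and suppose that $\varphi_{S,T}(k)\geqslant0$. Then some admissible facet also has a nonnegative profile at $k$.

*Proof.* Write $\varphi=\varphi_{S,T}$. For $j\in J$ and $a<r<b$, put

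$$\Delta_j(r)=\varphi_{S+j,T}(r)-\varphi_{S,T-j}(r).$$

These two facets have the same free variables, so $\Delta_j$ is affine in $r$ by (2). (For $m=2$ there is only one value of $r$.) Each of the two facet profiles, averaged over $j$, gives $\varphi(r)$. Hence $\sum_j\Delta_j(r)=0$. Among the sets of size $r$ in the face, a fraction $\theta=(r-a)/m\in(0,1)$ contain $j$, so

$$\varphi_{S+j,T}(r)=\varphi(r)+(1-\theta)\Delta_j(r),\qquad \varphi_{S,T-j}(r)=\varphi(r)-\theta\Delta_j(r). \tag{4}$$

The values $\varphi(a+1)$ and $\varphi(b-1)$ cannot both be negative, for then (3) would hold at $a+1,k,b-1,b$. Complementing all variables if necessary, we assume that $\varphi(a+1)\geqslant0$.

*Case 1: some set $T-j$, $j\in J$, is good.* Choose $j$ maximizing $g(T-j)=\varphi_{S,T-j}(b-1)$. By (4), this $j$ minimizes $\Delta_j(b-1)$, so $\Delta_j(b-1)\leqslant0$.

If $\Delta_j(k)\leqslant0$, the facet $[S,T-j]$ is as required. If $\Delta_j(k)>0$, the affine function $\Delta_j$ is decreasing, and so $\Delta_j(a+1)>0$. Then (4) gives $g(S+j)>\varphi(a+1)\geqslant0$ and $\varphi_{S+j,T}(k)>\varphi(k)\geqslant0$. Thus $[S+j,T]$ is as required.

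*Case 2: $g(T-i)<0$ for all $i\in J$.* Choose $j$ with $\Delta_j(k)\geqslant0$, and let $\psi=\varphi_{S+j,T}$. Then $\psi(k)\geqslant0$ and $\psi(b)=g(T)\geqslant0$. Also $\psi(b-1)<0$, since it is an average of values $g(T-i)$. As (3) is impossible, $g(S+j)=\psi(a+1)\geqslant0$. Thus $[S+j,T]$ is as required. ∎

Repeated use of Lemma 1 shows that any prescribed shell can be reached through good sets either from $\varnothing$ or from $N$. To treat all shells in one run, we keep two faces at a time.

Define the *gap* $\Gamma$ of an admissible face as the set of integers $r\in[a,b]$ at which its profile is negative. The gap lies strictly between $a$ and $b$. It is an interval of integers, possibly empty, since otherwise (3) would hold with $r_4=b$.

An admissible face is *terminal* if it has no admissible facet. A terminal face cannot have dimension 1, and by Lemma 1 its gap contains every integer strictly between $a$ and $b$.

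Each face $[S,T]$ in the following algorithm, which we call $A3$, carries the record of the moves that produced it. This record is a *lower chain* of good sets from $\varnothing$ to $S$ and an *upper chain* of good sets from $T$ to $N$.

*Step 1.* Compute the coefficients of $g$. Set $L=R=[\varnothing,N]$.

*Step 2.* Form a list of all admissible facets of $L$ and of $R$. Add to it each of $L,R$ that is terminal.

*Step 3.* If some listed face has an empty gap, let both $L$ and $R$ be this face. Otherwise let $L$ be a listed face with the largest $\min\Gamma$, and $R$ a listed face with the smallest $\max\Gamma$. If this step has been performed fewer than $n$ times, return to Step 2.

*Step 4.* Let $L=[S_L,T_L]$, $R=[S_R,T_R]$ and $k=|S_L|$. Output $X_0,\dots,X_k$ from the lower chain of $L$, and $X_r$ for $r>k$ from the upper chain of $R$.

PROPOSITION 2. For every instance of (1), the algorithm $A3$ finds a series with at most one break. It uses $O(n^2)$ arithmetic operations, comparisons and roundings.

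*Proof.* (i) We claim that the gaps of $L$ and $R$ are always disjoint. Initially both are empty, since $g$ is centred.

Suppose that the claim holds before Step 2, and fix an integer $r$. One of $L,R$, say $[S,T]$, does not have $r$ in its gap. Then some listed face does not have $r$ in its gap either:

- if $[S,T]$ is terminal, take this face itself;
- if it is not terminal and $a<r<b$, take the facet given by Lemma 1;
- otherwise take any admissible facet.

So the gaps of the listed faces have no common point. They are intervals. Hence either one of them is empty, or the smallest right end is less than the largest left end. In both cases Step 3 preserves the claim.

After $i$ rounds, each of $L,R$ is terminal or has dimension $n-i$. Thus both are terminal at Step 4. If the last round found an empty gap, then $L=R$ has dimension 0 and $|T_R|=k$. Otherwise

$$|T_R|-1=\max\Gamma(R)<\min\Gamma(L)=k+1.$$

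In either case $|T_R|\leqslant k+1$, so the upper chain of $R$ meets every shell above the $k$-th. The output is therefore a series, and its only possible break is at $k$.

(ii) For each of $L,R$, store $g(S)$, $g(T)$, $q(J)$, the list of moves, and the numbers

$$y_j=g(S+j)-g(S),\qquad w_j=\sum_{i\in J-j}q_{ij},\qquad j\in J.$$

We have $g(T-j)=g(T)-y_j-w_j$ and $q(J-j)=q(J)-w_j$. So the admissibility and the profile of a facet are found in $O(1)$ operations.

Whether a gap meets a given interval is also decided in $O(1)$ operations, by minimizing (2) over an interval of integers. To find $L$ when no gap is empty, scan the list with one pointer $p$, initially 0. As long as the gap of the current face misses $[0,p]$, record this face as $L$ and increase $p$ by 1. The pointer moves at most $n$ times in the whole scan. The face $R$ is found symmetrically.

The list has at most $4n$ members, and the data of the two chosen faces are updated in $O(n)$ operations. Each of the $n$ rounds thus costs $O(n)$, and Step 1 costs $O(n^2)$. ∎

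The order $n^2$ cannot be improved. Suppose that a deterministic algorithm, run on $f=0$, leaves two quadratic coefficients unread. One of them belongs to a pair other than the output set $X_2$, and changing it to 1 makes the output wrong.

*Corollary.* (i) For every instance of (1), some chain contains good sets from at least $\lfloor n/2\rfloor$ inner shells.

(ii) Let a graph on $n\geqslant2$ vertices have real edge weights with sum $W$. Its vertices can be ordered, in $O(n^2)$ operations, so that for every $r\leqslant n/2$ the edges between the first $r$ vertices and the rest have total weight at least

$$\frac{2r(n-r)}{n(n-1)}\,W.$$

*Proof.* The two chains of Proposition 2 together meet all $n-1$ inner shells, so one of them meets at least $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. This proves (i).

The weight of a cut is a function of the form (1), and the displayed number is its average $F_r$. Take the chain just found. If it is the upper one, replace its sets by their complements, which define the same cuts. ∎

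Part (i) is sharp by Proposition 1. The range $r\leqslant n/2$ in (ii) is sharp for a star with unit weights and $n\geqslant3$. There the first vertex must be the centre, and the $r$-th cut then has weight $n-r$. This is below the average $2r(n-r)/n$ whenever $n/2<r<n$.

*Remark.* One break does not suffice for cubic functions. For $n=4$, every function with zero shell averages has degree at most three, because its coefficient of $x_1x_2x_3x_4$ is the alternating sum of its values. Choose such a function whose only good inner sets are $\{1\}$, $\{2,3\}$ and $\{1,2,4\}$. Its unique series has two breaks.

**4. The number of deletions.** Proposition 2 gives no sublinear bound on the number of elements discarded at the break. We now allow several breaks and show that the example in Proposition 1(ii) is the worst one up to a constant factor. All constants implied by $O$ and $\Omega$ below are absolute.

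PROPOSITION 3. There is an absolute constant $A$ such that, for all $n\geqslant2$,

$$(\lfloor\sqrt n\rfloor-1)/2\leqslant d_n\leqslant A\sqrt n .$$

The series will be assembled from pieces of random chains, each conditioned to be good. Concentration of measure will bring the end of one piece close to the beginning of the next.

Put $\rho(X,Y)=|X\setminus Y|$. This function satisfies the triangle inequality and is a metric on each shell. A *passage* over $[s,t]$ is a random sequence

$$(Y,X_s,X_{s+1},\dots,X_t,Y'),$$

where each $X_r$ is a good set of size $r$, and $Y,Y'$ are uniformly distributed on the shells $s$ and $t$, respectively. Its *cost* is the expected sum of $\rho$ over consecutive terms. Let $\kappa(s,t)$ be the least cost of a passage. Some series has at most $\kappa(0,n)$ deletions, so it is enough to bound this number.

For $s\leqslant t<u$, we have

$$\kappa(s,u)\leqslant\kappa(s,t)+\kappa(t+1,u). \tag{5}$$

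To see this, run a passage over $[s,t]$ and add a uniformly random new element to its last term $Y'$. The resulting set $Y''$ is uniform on the shell $t+1$, and $\rho(Y',Y'')=0$. Run a passage over $[t+1,u]$ conditioned to start at $Y''$. Omitting $Y'$ and $Y''$ then does not increase the cost.

The next lemma is an application of a transportation inequality of the type due to Marton (1986). We prove the inequality by the dual argument of Bobkov and Götze (1999).

*Lemma 2.* Let $1\leqslant s\leqslant t$ and $0<\delta<1$. Suppose that a random sequence of cost $z$ meets the definition of a passage over $[s,t]$, except that the laws of $Y$ and $Y'$ are only bounded pointwise by $1/\delta$ times the uniform laws. Then

$$\kappa(s,t)\leqslant z+2\sqrt{2t\ln(1/\delta)}.$$

*Proof.* Let $U$ be uniform on the shell $r$, and let $V$ have a law at most $1/\delta$ times that of $U$. Let $\psi$ be 1-Lipschitz for $\rho$, with $E\psi(U)=0$.

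Expose the $r$ elements of $U$ one at a time. Two choices of the next element are exchanged by a transposition, which moves any set by a distance at most 1. So the martingale differences of $\psi(U)$ are bounded by 1, and Hoeffding's lemma gives $Ee^{\lambda\psi(U)}\leqslant e^{\lambda^2r/2}$. By Jensen's inequality, for $\lambda>0$,

$$\lambda E\psi(V)\leqslant\ln Ee^{\lambda\psi(V)}\leqslant\ln(1/\delta)+\lambda^2r/2 .$$

Hence $E\psi(V)\leqslant\sqrt{2r\ln(1/\delta)}$. By Kantorovich duality, $U$ and $V$ have a coupling with $E\rho(U,V)\leqslant\sqrt{2r\ln(1/\delta)}$. Use such couplings to replace $Y$ and $Y'$ by uniform sets. ∎

We next collect some facts on harmonic polynomials. Their use for comparing shells follows Filmus and Mossel (2019). Fourth-moment bounds on a shell appear in that paper and in Chen and Zhou (2015). We derive the versions needed here, assuming $n\geqslant4$.

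Call $p=\ell+h$ *harmonic* if $\ell=\sum\ell_ix_i$ with $\sum\ell_i=0$, and $h=\sum_{i<j}h_{ij}x_ix_j$ with $\sum_{j\neq i}h_{ij}=0$ for every $i$. Let $\|p\|$ be the Euclidean norm of its coefficient vector.

Given a centred function $g$, put $w_i=\sum_{j\ne i}q_{ij}$. On the $r$-th shell, $g$ coincides with the harmonic polynomial

$$p_r=\sum_i\Big(c_i+\frac{r-1}{n-2}\,w_i\Big)x_i+\sum_{i<j}\Big(q_{ij}-\frac{w_i+w_j}{n-2}\Big)x_ix_j, \tag{6}$$

which depends affinely on $r$.

Let $Z_r$ be the set of the first $r$ elements of a uniformly random permutation of $N$. Expanding and using the zero sums, we obtain for harmonic $p$

$$Ep(Z_r)=0,\qquad Ep(Z_r)^2=\alpha_r\|\ell\|^2+\beta_r\|h\|^2, \tag{7}$$

where

$$\alpha_r=\Pr(1\in Z_r,\ 2\notin Z_r),\qquad\beta_r=\Pr(1,2\in Z_r,\ 3,4\notin Z_r).$$

The zero sums also give $\ell(X)=-\ell(N\setminus X)$ and $h(X)=h(N\setminus X)$. The set $N\setminus Z_{r+1}$ arises from $N\setminus Z_r$ by deleting a random element. Therefore

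$$\frac{\ell(Z_r)}{n-r}\quad\text{and}\quad\frac{h(Z_r)}{(n-r)(n-r-1)},\qquad 0\leqslant r\leqslant n-2, \tag{8}$$

are martingales.

*Lemma 3.* There is an absolute constant $\gamma\in(0,1)$ such that, for $2\leqslant r\leqslant n/2$ and every harmonic $p$ with $\|p\|=1$,

$$\Pr\big(p(Z_r)\geqslant\gamma(r/n)^3\big)\geqslant\gamma(r/n)^4 .$$

*Proof.* Let $\xi=p(Z_r)$. Both $\alpha_r$ and $\beta_r$ are at least $r^2/(16n^2)$, and by (7) so is $v=E\xi^2$.

We show that $E\xi^4=O(1)$. In the variables $z_i=2x_i-1$, we have $\ell=\frac12\sum\ell_iz_i$ and $h=\frac14\sum h_{ij}z_iz_j$. So both have second moments at most 1 on the whole cube. Bonami's inequality states that $EP^4\leqslant9^j(EP^2)^2$ for a polynomial $P$ of degree at most $j$ on the uniform cube (O'Donnell, 2014, Chapter 9). Thus $\ell$ and $h$ have fourth moments $O(1)$ on the cube.

The shells $t$ with $n/2\leqslant t\leqslant\min(3n/4,\,n-2)$ contain a fraction $\Omega(1)$ of the cube. So $E\ell(Z_t)^4+Eh(Z_t)^4=O(1)$ for one such $t$. By (8), the conditional expectations of $\ell(Z_t)$ and $h(Z_t)$ given $Z_r$ are $\ell(Z_r)$ and $h(Z_r)$, each multiplied by a factor of at least $1/32$. Jensen's inequality now yields $E\xi^4=O(1)$.

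By Hölder's inequality, $E|\xi|\geqslant v^{3/2}/(E\xi^4)^{1/2}$. Since $E\xi=0$, the number $\mu=E\max(\xi,0)$ is $\Omega(v^{3/2})$. The Paley–Zygmund inequality gives $\Pr(\xi\geqslant\mu/2)\geqslant\mu^2/(4v)=\Omega(v^2)$. ∎

*Lemma 4.* If $\max(2,n/8)\leqslant s\leqslant t\leqslant n/2$, then $\kappa(s,t)=O(\sqrt n)$.

*Proof.* By Lemma 3, there is an absolute $\eta>0$ such that $\Pr(e(Z_r)\geqslant\eta)\geqslant\eta$ for all $r\in[s,t]$ and all harmonic $e$ of norm 1. Let $\varepsilon\in(0,1/8]$ be a constant to be fixed later.

If $p_r=0$ for two values of $r$, then $g=0$ and the random chain itself gives a passage of cost 0. Otherwise there is at most one such $r$. It has $\kappa(r,r)=0$, and we set it aside.

For the other $r$, put $e_r=p_r/\|p_r\|$. Since $p_r$ is affine in $r$, these unit vectors either move monotonically along an arc of length at most $\pi$, or are constant on each side of one real value of $r$. Hence the remaining integers of $[s,t]$ split into $O(1/\varepsilon)$ intervals $[u,v]$ with

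$$v-u\leqslant\varepsilon n,\qquad\|e_u-e_v\|\leqslant\varepsilon .$$

Fix such an interval. We claim that every harmonic $e=\ell+h$ of norm 1 satisfies

$$E\max_{u\leqslant r\leqslant v}|e(Z_r)-e(Z_u)|^2=O(\varepsilon). \tag{9}$$

By (8), $h(Z_r)=\lambda_rM_r$, where $M_r$ is a martingale, $M_u=h(Z_u)$, and

$$\lambda_r=\frac{(n-r)(n-r-1)}{(n-u)(n-u-1)}\in[1-6\varepsilon,1].$$

Moreover $|\beta_v-\beta_u|\leqslant4\varepsilon$, because $Z_v\setminus Z_u$ meets $\{1,2,3,4\}$ with probability at most $4\varepsilon$. Therefore

$$E(M_v-M_u)^2=(\beta_v/\lambda_v^2-\beta_u)\|h\|^2=O(\varepsilon).$$

Now $|h(Z_r)-h(Z_u)|\leqslant|M_r-M_u|+6\varepsilon|M_u|$, so Doob's maximal inequality gives (9) for $h$. The same argument with $\alpha_r$ gives it for $\ell$, and the claim follows.

Consider the event that

$$e_u(Z_u)\geqslant\eta,\qquad|(e_u-e_v)(Z_u)|\leqslant\eta/2,$$

$$\max_{u\leqslant r\leqslant v}|e(Z_r)-e(Z_u)|\leqslant\eta/2\quad\text{for both } e=e_u \text{ and } e=e_v.$$

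By (7), (9) and Markov's inequality, its probability is at least $\eta-O(\varepsilon/\eta^2)$. Fix the absolute constant $\varepsilon$ so that this is at least $\eta/2$.

On this event, $e_u(Z_r)\geqslant0$ and $e_v(Z_r)\geqslant0$ for all $r\in[u,v]$. Each such $p_r$ is a nonnegative combination of $e_u$ and $e_v$, so $Z_u,\dots,Z_v$ are all good. Conditioned on the event, the sequence $(Z_u,Z_u,\dots,Z_v,Z_v)$ satisfies Lemma 2 with $z=0$ and $\delta=\eta/2$. Thus $\kappa(u,v)=O(\sqrt n)$, and (5) completes the proof. ∎

*Proof of Proposition 3.* The lower bound is Proposition 1(ii). We prove the upper bound in two steps.

(i) We first show that, for $2\leqslant t\leqslant n/2$ and $s=\lfloor t/2\rfloor+1$,

$$\kappa(s,t)=O\big(\sqrt{t\ln(n/t)}\big). \tag{10}$$

For $t>n/4$ this is Lemma 4. Let $t\leqslant n/4$, put $m=2t$, and let $T$ be uniform on the shell $m$. We have

$$\varphi_{\varnothing,T}(r)=\frac rm\sum_{i\in T}c_i+\frac{r(r-1)}{m(m-1)}\,q(T).$$

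For fixed $r$, the right-hand side is a centred function of $T$. By (6) and Lemma 3, it is nonnegative with probability at least $\delta=\gamma(m/n)^4$. This is also true if it vanishes on the whole shell.

For an interval $I\subseteq[s,t]$, let $H(I)$ be the event that $\varphi_{\varnothing,T}\geqslant0$ throughout $I$. The ratio $\varphi_{\varnothing,T}(r)/r$ is affine in $r$. So if it is nonnegative at $r$, it is nonnegative on $[s,r]$ or on $[r,t]$. Hence

$$\Pr H([s,r])+\Pr H([r,t])\geqslant\delta,\qquad s\leqslant r\leqslant t.$$

Take the largest $k\in[s,t]$ with $\Pr H([s,k])\geqslant\delta/2$; the value $s$ qualifies. If $k<t$, then $\Pr H([k+1,t])\geqslant\delta/2$. Thus $[s,t]$ splits into at most two intervals $I$ with $\Pr H(I)\geqslant\delta/2$.

For each of them, draw $T$ conditioned on $H(I)$. The function

$$g_T(X)=g(X)-\varphi_{\varnothing,T}(|X|),\qquad X\subseteq T,$$

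is a centred function of $m$ variables, and $\max(2,m/8)\leqslant s\leqslant t=m/2$. Lemma 4 supplies a passage over $I$ for $g_T$, of cost $O(\sqrt m)$. Its sets $X_r$ are good for $g$, because $H(I)$ holds.

Given $T$, the first and last terms of this passage are uniform subsets of $T$ of their respective sizes. Without the conditioning on $H(I)$, such subsets would be uniform on their shells in $N$. With it, their laws are at most $2/\delta$ times uniform. By Lemma 2, the interval $I$ has a passage of cost $O(\sqrt m)+2\sqrt{2t\ln(2/\delta)}$. Together with (5), this proves (10).

(ii) Let $0\leqslant t_0\leqslant n/2$ and $t_{i+1}=\lfloor t_i/2\rfloor$. Since $\ln y\leqslant2\sqrt y$, the bound (10) for $t=t_i\geqslant2$ is $O((nt_i)^{1/4})=O(2^{-i/4}\sqrt n)$. Also $\kappa(0,0)=0$ and $\kappa(1,1)\leqslant2$. Summing by (5), we get $\kappa(0,t_0)=O(\sqrt n)$.

Finally, $\rho(N\setminus Y,N\setminus X)=\rho(X,Y)$. Hence complementing and reversing a passage for the function $g(N\setminus X)$ gives a passage for $g$ of the same cost. Taking $t_0=\lceil n/2\rceil-1$, we obtain $\kappa(\lfloor n/2\rfloor+1,n)=O(\sqrt n)$. One more use of (5) gives $\kappa(0,n)=O(\sqrt n)$. ∎

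**5. Conclusions.** For every quadratic function of binary variables, all the shell averages can be met by a series that is nested except at one place. Finding it takes no more time, up to a constant factor, than $A2$ spends on a single middle shell. If deletions are counted instead of breaks, the worst case requires $\Theta(\sqrt n)$ of them.

The two bounds are obtained for different series. The construction in Section 4 has $O(\log n)$ breaks, and we have not given an efficient algorithm for it. We do not know whether one break and $O(\sqrt n)$ deletions can always be achieved together. Nor do we know whether, for polynomials of a fixed degree greater than two, the number of breaks can be bounded independently of $n$.
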